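# Simulating the Worst Case Is Harder than Withstanding It: Minimax Limits in Distributionally Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In $d$-rectangular linear distributionally robust MDPs, a near-optimal robust policy can be learned at a cost independent of the number of states $S$. We ask whether the same data can produce one trajectory of a given policy in its worst-case environment. For total variation uncertainty sets, we show that in general they cannot. The minimax simulation error is $\Theta(\min\{1,H\sqrt{S/n}\})$, where $H$ is the horizon and $n$ measures coverage. The dependence on $S$ disappears exactly when every factor used by the policy can be observed unmixed. We give a sampling algorithm with an instance-dependent guarantee, and a lower bound for every fixed design that nearly matches it when the policy uses few factors. For continuous observations, we determine exactly the strongest adversary that can be simulated. Its value solves a new Bellman equation and can be far above the robust value.

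## 1 Introduction

Robust offline reinforcement learning (RL) uses data from a nominal environment to find a policy that performs well throughout an uncertainty set. In the $d$-rectangular linear distributionally robust MDP (DRMDP) [7, 12], every transition is a known mixture of $d$ unknown factor distributions, and an adversary perturbs each factor separately. Liu and Xu [11] and Wang, Shi and Chi [17] showed that robust policies can be learned in this model with no dependence on the size of the state space.

Often one also wants to see the adversary act. Stress testing requires trajectories from an admissible environment in which the policy does badly, and adversarial training [14, 18] uses such trajectories as input. Under $(s,a)$-rectangular uncertainty they can be produced by resampling nominal transitions [18]. A $d$-rectangular adversary, however, treats the same next state differently according to which factor generated it, and the dataset does not record the factor. This leads to our question:

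<p align="center"><em>Can the data that suffice to learn a robust policy also simulate its worst-case environment?</em></p>

We ask for very little: one trajectory whose law, averaged over the dataset, is close to that of some admissible and nearly worst environment. Our contributions are as follows.

- We propose De-Mixed Adversary Simulation (DMAS). Its error has an $S$-free term, controlled by the diagonal-based uncertainty function of [11], and a new term that measures how mixed the observed features are. The new term vanishes if each factor has an *anchor*, that is, a sample whose feature is the corresponding basis vector.

- We prove that anchors are necessary for an $S$-free guarantee. Without them, $\Omega(S/\varepsilon^2)$ samples are needed for small error $\varepsilon$, even with on-policy data or a generative model. This many samples suffice to learn the factors in total variation. We also prove a lower bound for *every* fixed design, with no coverage or burn-in condition.

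- For continuous observations, we characterize the lowest return that admissible simulation can exhibit. It solves a Bellman equation constrained by the cone of observed features.

**Table 1.** Errors at a fixed uncertainty level when the covariance matrices dominate $nI$.

| Task | Source | Error |
|---|---|---|
| Learn a robust policy | [11] | $\tilde O(\sqrt d\,H/\sqrt n)$ |
| Simulate the worst case, with anchors | Theorem 5.1 | $\tilde O(H/\sqrt n)$ |
| Simulate the worst case, in general | Corollary 6.2 | $\Theta(\min\{1,H\sqrt{S/n}\})$ |

The separation comes from positivity. Regression separates the factors by giving negative weights to some samples. A value estimate tolerates this, but a sampling probability must be nonnegative. Our lower bounds exploit this constraint through an inequality among three nearby instances.

**Notations.** $\Delta(\mathcal S)$ is the set of distributions on $\mathcal S$, $D(\cdot\|\cdot)$ is the total variation (TV) distance, and $\mathbf 1_i$ is the $i$-th basis vector. We write $z_\pm$ for positive and negative parts, and $\{z\}_{[a,b]}$ for clipping to $[a,b]$. Sums over $h$ run from $1$ to $H-1$.

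## 2 Most Related Work

**Linear DRMDPs.** The model combines factor uncertainty sets [7] with linear MDPs [12]. Offline guarantees appear in [2, 11, 17], and a regularized variant in [16]. These works estimate values and policies. Worst-case kernels are simulated in [18] for $(s,a)$-rectangular KL sets. To our knowledge, the sample complexity of simulating a $d$-rectangular adversary has not been studied.

**Anchors and mixtures.** Anchors are a common sufficient condition in linear MDPs [19]. Cui and Yang [4] showed that their plug-in kernel can have negative entries without anchors. Our lower bounds apply to all procedures. Signed empirical measures are also a standard tool for mixtures with known weights [13].

**Sampling versus learning.** Producing samples can be easier than learning [1, 3]. Judging one output by its law averaged over the data follows [15]. Obstructions to exact nonnegative unbiased estimation are known from [9, 10]. Our three-point argument is a quantitative obstruction of this kind, combined with Assouad's averaging method.

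## 3 Problem Formulation

**$d$-rectangular linear DRMDPs.** We use the model of [11], with $S=|\mathcal S|\ge3$, $H\ge2$ and $\rho\in(0,1]$.

**Assumption 3.1.** The features $\phi:\mathcal S\times\mathcal A\to\Delta([d])$ and rewards $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ are known. The nominal kernel is $P_h^0(\cdot|s,a)=\sum_i\phi_i(s,a)\mu^0_{h,i}$, with unknown factors $\mu^0_{h,i}\in\Delta(\mathcal S)$.

A kernel $P$ belongs to $\mathcal U^\rho$ if, for each $(h,s,a)$, we can write $P_h(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_i$ for distributions satisfying $D(\mu_i\|\mu^0_{h,i})\le\rho$.

Fix an initial state $s_1$ and a deterministic policy $\pi$, independent of the data. Write $\phi_h^\pi(s)$ and $r_h^\pi(s)$ for the feature and reward of its action. Let $\mathbb P^P$ be the law of $(s_1,\dots,s_H)$ under $\pi$ and $P$, and let $V^{\pi,P}$ be the expected return. The robust value is $V^{\pi,\rho}=\inf_{P\in\mathcal U^\rho}V^{\pi,P}$.

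**Offline dataset.** At each step $h<H$, a dataset contains pairs $(x_\tau,y_\tau)_{\tau\in[K]}$. The features $x_\tau$, called the *design*, are fixed. The next states $y_\tau\sim\langle x_\tau,\mu_h^0\rangle$ are independent across samples and steps. Put $\Lambda_h=\sum_\tau x_\tau x_\tau^\top$.

Our algorithm uses two independent datasets $\mathcal D$ and $\mathcal D'$. Independent trajectories yield these after being split into $2(H-1)$ groups, one per dataset and step.

**Simulation goal.** A *simulator* is a randomized map from data to one trajectory. Let $Q$ be its output law, averaged over the data. For a distribution $\xi$ on $\mathcal U^\rho$, let $\mathbb P^\xi=\mathbb E_{P\sim\xi}\mathbb P^P$. Define

$$
\mathrm{SimErr}(Q)=\inf_\xi\Big\{D(Q\|\mathbb P^\xi)+\mathbb E_{P\sim\xi}V^{\pi,P}-V^{\pi,\rho}\Big\}\in[0,1].
$$

The first term asks that the trajectory be admissible, and the second that the adversary be nearly optimal. The simulator may imitate any such adversary, including a randomized one.

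In analogy with [11], for nonnegative weights $g=(g_{h,i})$ we define the uncertainty function

$$
\Phi(g)=\sup_{P\in\mathcal U^\rho}\sum_h\mathbb E^{\pi,P}\Big[\sum_i\phi_i(s_h,a_h)\,g_{h,i}\Big].
$$

## 4 Warmup: Sampling from One Factor

Fix a step and suppress $h$. The *impurity* of sample $\tau$ for factor $i$ is $\gamma_{\tau i}=1-x_{\tau i}$. Let $\gamma_i=\min_\tau\gamma_{\tau i}$. For $c\in\mathbb R^K$, put $b_i(c)=\|\mathbf 1_i-\sum_\tau c_\tau x_\tau\|_1$, and define

$$
\Gamma_i=\min_c\big\{b_i(c)+\|c\|_2\big\},\qquad
\psi_i=\min_c\Big\{b_i(c)+\Big(S\sum_\tau\gamma_{\tau i}c_\tau^2\Big)^{1/2}\Big\},\qquad
\Psi_i=\min\{\gamma_i,\psi_i\}.\tag{1}
$$

We have $0<\Gamma_i\le1$, and $\Psi_i=0$ if factor $i$ has an anchor. If $\Lambda$ is invertible, the choice $c_\tau=x_\tau^\top\Lambda^{-1}\mathbf 1_i$ gives

$$
\Gamma_i\le\|\mathbf 1_i\|_{\Lambda^{-1}},\qquad \Psi_i\le\sqrt S\,\|\mathbf 1_i\|_{\Lambda^{-1}}.\tag{2}
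$$

Define a random distribution $\hat\mu_i$ as follows.

- If $\gamma_i\le\psi_i$, let $\hat\mu_i=\delta_{y_\tau}$ for the first sample of least impurity.
- Otherwise, take $c$ attaining $\psi_i$, form $Z=\sum_\tau c_\tau\delta_{y_\tau}$, and let $\hat\mu_i=Z_+/\|Z_+\|_1$.

**Lemma 4.1 (De-mixing).** For every design and all factors, $D(\mathbb E\hat\mu_i\|\mu_i^0)\le2\Psi_i$.

Only impurity appears in the bound. Noise from factor $i$ is large only at states where $\mu_i^0$ is large, so it contributes little to the negative part of $Z$.

## 5 De-Mixed Adversary Simulation

A worst-case TV perturbation moves the highest-valued $\rho$ units of mass to a state of least value [8]. DMAS estimates the cutoff for each factor from $\mathcal D'$ and applies it to a de-mixed draw from $\mathcal D$. Primes denote quantities computed from $\mathcal D'$.

**Algorithm 1 (DMAS).**

*Backward pass.* Set $\hat V_H=r_H^\pi$. For $h=H-1,\dots,1$:

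1. Rank the states by decreasing $\hat V_{h+1}$, breaking ties in a fixed order. Let $V_{(1)}\ge\dots\ge V_{(S)}$ be the values and $\underline s_h$ the last state. For $t\in[0,S]$, put $f_{h,t}(s)=\{t-\mathrm{rank}(s)+1\}_{[0,1]}$.
2. For each $i$, take $c'$ attaining $\Gamma'_{h,i}$ and set $\hat F_{h,i}(t)=\sum_\tau c'_\tau f_{h,t}(y'_\tau)$. Let $t_{h,i}$ be the least $t$ with $\hat F_{h,i}(t)\ge\rho$, or $S$ if there is none.
3. Set $\hat V_h=r_h^\pi+\langle\phi_h^\pi,\hat\nu_h\rangle$, where
$$\hat\nu_{h,i}=V_{(S)}+\sum_{k<S}(V_{(k)}-V_{(k+1)})\{\hat F_{h,i}(k)-\rho\}_{[0,1-\rho]}.$$

*Forward pass.* For $h=1,\dots,H-1$, draw $i\sim\phi_h^\pi(s_h)$ and $y\sim\hat\mu_{h,i}$. Set $s_{h+1}=\underline s_h$ with probability $f_{h,t_{h,i}}(y)$, and $s_{h+1}=y$ otherwise.

**Theorem 5.1.** Let $R=\min\{H,1/\rho\}$ and $\beta=4+\sqrt{\log(dH)/2}$. Under Assumption 3.1, for all designs, DMAS satisfies

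$$
\mathrm{SimErr}(Q)\le2\,\Phi(\Psi)+3\beta R\,\Phi(\Gamma').
$$

**Remark 5.2.** If $\Lambda_h,\Lambda_h'\succeq nI$ for all $h$, then (2) bounds the error by $H(2\sqrt S+3\beta R)/\sqrt n$. One anchor sample per factor and step in $\mathcal D$ removes the $\sqrt S$ term.

**Remark 5.3.** The problems in (1) are second-order cone programs. The function $\hat F_{h,i}$ changes only at observed states, so only those states need sorting. DMAS therefore runs in time polynomial in $(K,d,H)$, apart from minimizing $\hat V_{h+1}$ over states, which the algorithms of [11] also require.

## 6 Information-Theoretic Lower Bounds

Given $\varphi\in\Delta([d])$ and a finite set $\mathcal X\subset\Delta([d])$, we define a class $\mathcal M(\varphi,\mathcal X)$ of DRMDPs of dimension $d+2$. The last two coordinates serve only to make the reward linear.

- The states are $\{\bot,\top\}\cup[S-2]$. Put $v(\bot)=0$, $v(\top)=1$, and $v=1/2$ elsewhere.
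- The action of $\pi$ at $s$ has feature $\frac12(\varphi,v(s),1-v(s))$. The other actions have features $(x,0,0)$ for $x\in\mathcal X$, $\mathbf 1_{d+1}$, and $\mathbf 1_{d+2}$.
- The reward is coordinate $d+1$, so $r_h^\pi=v/2$.
- The last two factors equal $\delta_\bot$. The first $d$ are arbitrary and unknown.

Below, $\rho\in(0,3/4]$ and $c_0>0$ is a universal constant.

**Theorem 6.1.** Suppose $\varphi\in\mathcal X$, $\varphi_i>0$, and $x_i\le1-\gamma$ for all $x\in\mathcal X$, where $\gamma>0$. Consider a simulator that adaptively queries a nominal generative model, making at most $K$ queries per step at pairs with $\phi_i(s,a)>0$. Then

$$
\sup_{\mathcal M(\varphi,\mathcal X)}\mathrm{SimErr}(Q)\ge c_0\min\Big\{1,\ H\varphi_i\rho\gamma,\ H\varphi_i\sqrt{\rho\gamma S/K}\Big\}.
$$

This covers $K$ trajectories of any behavior policy, including $\pi$ itself. At $\rho=0$, one such on-policy trajectory would give error zero.

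**Corollary 6.2.** Fix $\rho\in(0,3/4]$.

1. Let $\varphi\in\mathcal X$. Every positive error is attainable on $\mathcal M(\varphi,\mathcal X)$ with a number of queries independent of $S$ if and only if $\mathbf 1_i\in\mathcal X$ whenever $\varphi_i>0$.
2. Let $d\ge4$, $n\ge1$ and $S\ge\log(dH)$. Over all $d$-dimensional DRMDPs, policies, and designs with $\Lambda_h,\Lambda'_h\succeq nI$, the minimax simulation error is $\Theta(\min\{1,H\sqrt{S/n}\})$. The constants depend only on $\rho$.

The next theorem shows that both coefficients in (1) are needed on every design.

**Theorem 6.3.** Fix any $\varphi$ and any designs with features in $\mathcal X$. Let

$$
G=\min\Big\{1,\ \sum_h\max_i\varphi_i\max\{\Gamma_{h,i},\Psi_{h,i}\}\Big\}.
$$

Every simulator satisfies

$$
\sup_{\mathcal M(\varphi,\mathcal X)}\mathrm{SimErr}(Q)\ge \frac{c_0\,\rho\,G}{\sqrt{\log(eSH/(\rho G))}}.
$$

**Remark 6.4.** Suppose $\mathcal D$ and $\mathcal D'$ share a design. Pooling them reduces $\Gamma$ and $\Psi$ by at most a factor $\sqrt2$, by (6) below. The two known factors cost nothing, since the simulator can sample them itself. Thus, for fixed $\rho$, Theorems 5.1 and 6.3 match on $\mathcal M(\varphi,\mathcal X)$ up to logarithms and the number of nonzero entries of $\varphi$. For $\varphi=\mathbf 1_i$, they determine the error of simulating a worst-case factor from any design, up to logarithms.

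**Idea of the hard instances.** The adversary keeps the mass that factor $i$ places on a test state and deletes the mass placed there by the other factors. We let the kept mass be proportional to $0$, $1$, or about $2$, while the deleted mass hides the difference. Cauchy–Schwarz then forces the three output probabilities to satisfy $m_1\lesssim\sqrt{m_0m_2}$, which the correct probabilities violate. The resulting errors add over states and steps.

## 7 The Strongest Adversary That Can Be Simulated

When $S$ is much larger than the sample size, Theorem 6.1 says that a simulator without anchors must give up either admissibility or optimality. We now insist on admissibility and compute the exact loss.

Fix a DRMDP $M$ with finitely many states and actions. Let $\mathcal X$ be its feature set and $\mathcal C$ the convex cone generated by $\mathcal X$. A *lift* of $M$ is a DRMDP on $\mathcal S\times[0,1]$ whose factors have $\mathcal S$-marginals $\mu^0_{h,i}$. The second coordinate, called the *tag*, is an observation that the features, rewards and policy ignore. Every lift has the same robust value as $M$.

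A simulator knows $M$ and receives $K$ next states of the lift for each step and each $x\in\mathcal X$. It is *$\varepsilon$-admissible* if $\inf_\xi D(Q\|\mathbb P^\xi)\le\varepsilon$ on every lift. Define

$$
J(\varepsilon)=\inf_{K<\infty}\ \inf_{\varepsilon\text{-admissible}}\ \sup_{\text{lifts}}\ \mathbb E_Q[\text{return}].
$$

Set $W_H=r_H^\pi$ and

$$
W_h(s)=r_h^\pi(s)+\min_{w,o}\sum_{s'}\big(\langle w(s'),\mu_h^0(s')\rangle+o(s')\big)W_{h+1}(s').\tag{3}
$$

Writing $\phi=\phi_h^\pi(s)$, the minimum is over $w:\mathcal S\to\mathcal C$ and $o:\mathcal S\to[0,1]$ such that

$$
\sum_{s'}\big(\langle w(s'),\mu_h^0(s')\rangle+o(s')\big)=1,\qquad
\sum_{s'}\min\{w_i(s'),\phi_i\}\,\mu_{h,i}^0(s')\ge(1-\rho)\phi_i\quad\forall i.\tag{4}
$$

This is a linear program. It is feasible, since we may take $w\equiv(1-\rho)\phi$.

**Theorem 7.1.** $\lim_{\varepsilon\downarrow0}J(\varepsilon)=W_1(s_1)$.

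If all factors have anchors, then $\mathcal C$ is the nonnegative orthant and (3) is the robust Bellman equation. Otherwise the two can be far apart.

**Example 7.2.** Take $H=2$, one action, and states $s_1,\bot,\top$ with features $(\eta,1-\eta,0),\mathbf 1_2,\mathbf 1_3$, where $0<\eta<1$. These features span $\mathbb R^3$. Let the reward be the third coordinate, and let the factors be $\delta_\top$, $\rho\delta_\top+(1-\rho)\delta_\bot$ and $\delta_\bot$.

Constraint (4) forces $w_1(\top)\ge(1-\rho)\eta$. Membership in $\mathcal C$ then forces $w_2(\top)\ge(1-\rho)(1-\eta)$. Hence

$$
V^{\pi,P^0}=\eta+\rho(1-\eta),\qquad V^{\pi,\rho}=(1-\rho)\eta,\qquad W_1(s_1)=(1-\rho)V^{\pi,P^0}.
$$

For $\rho=0.1$ and $\eta=0.01$, the worst case destroys more than 90% of the nominal return. As the tolerance tends to zero, an admissible simulator can guarantee to exhibit a loss of only 10%, whatever its sample size.

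## 8 Conclusions

In $d$-rectangular linear DRMDPs without anchors, one worst-case trajectory can cost as much as learning the factors in total variation, although a robust policy costs far less. With continuous observations, admissible stress tests reach the value (3), which can exceed the robust value. Closing the instance-dependent gap for dense $\varphi$, and treating other divergences, remain open.

## Appendix A Proof of the Upper Bound

We use the standard coupling bound for two Markov chains with the same initial state:

$$
D(\mathbb P^P\|\mathbb P^{P'})\le\sum_h\mathbb E^P D\big(P_h(\cdot|s_h)\,\|\,P'_h(\cdot|s_h)\big).\tag{5}
$$

### A.1 Proof of Lemma 4.1

A sample of impurity $\gamma_i$ has law within $\gamma_i$ of $\mu_i^0$. This settles the case $\gamma_i\le\psi_i$.

Otherwise, put $b=b_i(c)$ and $\sigma=(S\sum_\tau\gamma_{\tau i}c_\tau^2)^{1/2}$, so that $b+\sigma=\psi_i<\gamma_i\le1$. Features and factors have total mass one, so

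$$
\|\mathbb EZ-\mu_i^0\|_1\le b,\qquad |Z(\mathcal S)-1|\le b.
$$

In particular, $Z_+\ne0$.

Fix a state $s$, and put $m=\mu_i^0(s)$ and $Y=Z(s)-\mathbb EZ(s)$. By independence,

$$
\mathbb EY^2\le m\|c\|_2^2+\zeta(s),\qquad \zeta(s)=\sum_\tau c_\tau^2\sum_{j\ne i}x_{\tau j}\mu_j^0(s).
$$

Therefore

$$
\mathbb E(m+Y)_-=\tfrac12(\mathbb E|m+Y|-m)\le\tfrac12\Big(\sqrt{m^2+m\|c\|_2^2+\zeta(s)}-m\Big)\le\tfrac14\|c\|_2^2+\tfrac12\sqrt{\zeta(s)}.
$$

We have $\sum_s\zeta(s)=\sigma^2/S$ and $S\|c\|_2^2\le\sigma^2/\gamma_i\le\sigma$. Summing over $s$, applying Cauchy–Schwarz, and adding the bias gives

$$
\mathbb E\|Z_-\|_1\le b+\sigma/4+\sigma/2\le\psi_i.
$$

Finally, $\|\hat\mu_i-Z\|_1\le\big|\|Z_+\|_1-1\big|+\|Z_-\|_1\le b+2\|Z_-\|_1$. Hence $\|\mathbb E\hat\mu_i-\mu_i^0\|_1\le2b+2\psi_i\le4\psi_i$. ∎

### A.2 Proof of Theorem 5.1

**Step 1: an admissible comparison kernel.** Fix $(h,i)$ and suppress these indices. The function $F(t)=\langle\mu^0,f_t\rangle$ is continuous and nondecreasing from $0$ to $1$. Choose $t^\star$ with $F(t^\star)=\rho$. Define

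$$
T_t\mu=(1-f_t)\mu+\langle\mu,f_t\rangle\delta_{\underline s},\qquad \check\mu=T_{t^\star}\mu^0.
$$

Then $D(\check\mu\|\mu^0)\le\rho$. For $k<S$, the measure $\check\mu$ gives mass $(F(k)-\rho)_+$ to the first $k$ states, and no distribution in the TV ball gives less. So $\check\mu$ minimizes the mean of $\hat V_{h+1}$ over the ball, with minimum

$$
\nu=V_{(S)}+\sum_{k<S}(V_{(k)}-V_{(k+1)})(F(k)-\rho)_+.
$$

Let $\check P\in\mathcal U^\rho$ have the factors $\check\mu_{h,i}$. It depends on the data only through $\mathcal D'$.

**Step 2: estimation error.** Let $E=\max_t|\hat F(t)-F(t)|$, a maximum attained at an integer. We have $|F(t_{h,i})-\rho|\le E$. Indeed, either $\hat F(t_{h,i})=\rho$, or $t_{h,i}=S$ and $\hat F(S)<\rho\le F(S)$.

The clipping in the algorithm gives $\operatorname{range}(\hat V_h)\le1+(1-\rho)\operatorname{range}(\hat V_{h+1})$. This is the range shrinkage recursion of [11]. All ranges are therefore at most $R$, and $|\hat\nu-\nu|\le RE$.

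Condition on the later steps of $\mathcal D'$, which fixes the ranking. Then $E\le b_i(c')+U$, where $U=\max_k|\hat F(k)-\mathbb E\hat F(k)|$. After symmetrization [5] and sorting the samples by rank, the sums in $U$ become partial sums of independently signed weights. Doob's $L^2$ inequality [6] gives $\mathbb EU\le4\|c'\|_2$.

Changing $y'_\tau$ changes $U$ by at most $|c'_\tau|$. The bounded differences inequality [5] thus gives $\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2\|c'\|_2^2/8}$. Consequently, for $\lambda>0$,

$$
\mathbb E\exp\{\lambda(E_{h,i}/\Gamma'_{h,i}-4)\}\le e^{\lambda^2/8}.
$$

Summing over $(h,i)$, applying Jensen's inequality and optimizing $\lambda$ shows that $B=\max_{h,i}E_{h,i}/\Gamma'_{h,i}$ satisfies $\mathbb EB\le\beta$.

**Step 3: value and trajectory errors.** For every $P\in\mathcal U^\rho$, telescoping gives

$$
V^{\pi,P}-\hat V_1(s_1)\ge\sum_h\mathbb E^P\langle\phi_h^\pi(s_h),\nu_h-\hat\nu_h\rangle,
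$$

with equality for $P=\check P$. The right side has absolute value at most $RB\Phi(\Gamma')$. Hence $V^{\pi,\check P}-V^{\pi,\rho}\le2RB\Phi(\Gamma')$.

The forward pass uses each independent step of $\mathcal D$ once. Given $\mathcal D'$, its output is therefore Markov, with factors $T_{t_{h,i}}\mathbb E\hat\mu_{h,i}$. The map $T_t$ is a Markov kernel, and $f_t$ is monotone in $t$. Lemma 4.1 thus gives

$$
D(T_{t_{h,i}}\mathbb E\hat\mu_{h,i}\,\|\,\check\mu_{h,i})\le2\Psi_{h,i}+|F(t_{h,i})-\rho|\le2\Psi_{h,i}+B\Gamma'_{h,i}.
$$

By (5), the conditional output law is within $2\Phi(\Psi)+B\Phi(\Gamma')$ of $\mathbb P^{\check P}$. Take $\xi$ to be the law of $\check P$, average over $\mathcal D'$, and use $R\ge1$. ∎

## Appendix B Proof of the Information-Theoretic Lower Bounds

### B.1 Construction of Hard Instances

Fix $\ell\in[2,3]$. At each step $h$, choose an index $i\in[d]$, a vector $u\in\mathbb R^d$ with $u_i\ge0$ and $\|u\|_\infty\le\rho/24$, and a test set $T_h$ equal to $[S-2]$ or $\{\top\}$. Put $N_h=|T_h|$ and $\epsilon_h=\varphi_iu_i/2$.

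For labels $\omega_{h,s}\in\{0,1,\ell\}$ and $j\in[d]$, define $\mu_{h,j}^0$ away from $\bot$ as

$$
\rho\,\mathbb I\{j=i\}\,\delta_\top+\frac1{N_h}\sum_{s\in T_h}\Big(\frac\rho2\,\mathbb I\{j\ne i\}+\omega_{h,s}u_j\Big)\delta_s,
$$

and put the remaining mass at $\bot$. For $j\ne i$, the bracket lies in $[3\rho/8,5\rho/8]$. Every factor gives $\bot$ mass at least $1-9\rho/8\ge1/8$.

Let $\check\mu_{h,i}=\mu^0_{h,i}-\rho\delta_\top+\rho\delta_\bot$, and let $\check\mu_{h,j}=\delta_\bot$ for all other factors. These are admissible. Under the resulting kernel $\check P$ and the policy $\pi$, the next state has a law $\check p_h$ that does not depend on the current state. It gives mass $\omega_{h,s}\epsilon_h/N_h$ to each $s\in T_h$ and the rest to $\bot$.

**Lemma B.1 (Reduction to one target).** On these instances, $D(Q\|\mathbb P^{\check P})\le4\,\mathrm{SimErr}(Q)$.

*Proof.* We first show that every admissible perturbation $\mu$ of factor $j$ satisfies

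$$
D(\mu\|\check\mu_{h,j})\le2\langle\mu-\check\mu_{h,j},v\rangle.
$$

For $j\ne i$, this holds because $v\ge1/2$ away from $\bot$.

For $j=i$, let $t=\mu(\top)-\check\mu_{h,i}(\top)$. Let $a$ and $b$ be the total deficit and surplus of $\mu$ relative to $\check\mu_{h,i}$ on $[S-2]$. Applying the TV constraint to $\top$ together with the deficit states gives $\rho-t+a\le\rho$, so $t\ge a$. The distance is then $t+b$, while the inner product is $t+(b-a)/2\ge(t+b)/2$.

By convexity and (5), every $P\in\mathcal U^\rho$ now satisfies

$$
V^{\pi,P}-V^{\pi,\check P}=\tfrac12\sum_h\mathbb E^P\langle P_h(\cdot|s_h)-\check p_h,v\rangle\ge\tfrac14D(\mathbb P^P\|\mathbb P^{\check P}).
$$

In particular, $\check P$ is a worst-case kernel. Average over $\xi$ and apply the triangle inequality. ∎

**Lemma B.2 (Three-point bound).** Suppose $\sum_h\epsilon_h\le1/6$. For $s\in T_h$ with $\epsilon_h>0$, fix all labels except $\omega_{h,s}$, and let $p_0,p_1,p_\ell$ be the three laws of the data. Suppose that, for all such choices,

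$$
\Pr_{p_1}\big(p_1>2\sqrt{p_0p_\ell}\big)\le\epsilon_h/(8N_h).
$$

Then every simulator has $\max_\omega\mathrm{SimErr}(Q)\ge\sum_h\epsilon_h/1440$.

*Proof.* Consider the trajectory with $s_{h+1}=s$ and all other noninitial states equal to $\bot$. Its probability under $\check P$ is $\omega_{h,s}\alpha$, where

$$
\alpha=\frac{\epsilon_h}{N_h}\prod_{h'\ne h}\check p_{h'}(\bot)\ge\frac{\epsilon_h}{2N_h}
$$

does not depend on $\omega_{h,s}$.

Let $g\in[0,1]$ be the conditional probability, given the data, that the simulator outputs this trajectory. Put $m_k=\mathbb E_{p_k}g$. The hypothesis and Cauchy–Schwarz give

$$
m_1\le2\sqrt{m_0m_\ell}+\alpha/4.
$$

If $|m_k-k\alpha|\le\alpha/30$ for all $k\in\{0,1,\ell\}$, this implies $29/30\le2\sqrt{91}/30+1/4<0.89$, which is false. So the average of the three errors is at least $\alpha/90$.

Different pairs $(h,s)$ give different trajectories. Averaging over independent uniform labels yields $\mathbb E_\omega D(Q\|\mathbb P^{\check P})\ge\sum_h\epsilon_h/360$. Lemma B.1 completes the proof. ∎

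### B.2 Proof of Theorem 6.1

At every step use $T_h=[S-2]$, so that $N=S-2\ge S/3$. Take $u=\delta\mathbf 1_i$ and $\ell=2+\eta$, where

$$
\delta=\frac1{48}\min\Big\{\rho\gamma,\sqrt{\rho\gamma S/K},\frac1{H\varphi_i}\Big\},\qquad \eta=\frac{2\delta}{\rho\gamma}.
$$

Then $H\varphi_i\delta/4\le\sum_h\epsilon_h\le1/6$.

Vary one label $\omega_{h,s}=k$. This affects only queries at step $h$ whose feature $x$ has $x_i>0$. Every such feature, including that of $\pi$, satisfies $\gamma x_i\le\sum_{j\in[d]\setminus\{i\}}x_j$. The law $q_k$ of the answer changes only at $s$ and $\bot$:

$$
q_k(s)=q_0(s)(1+ky),\qquad q_k(\bot)=q_0(\bot)(1-kz),
$$

where $0\le y\le\eta$ and $0\le z\le8\delta/N\le\min\{1/8,4\eta\}$.

At $s$ we have $(1+y)^2\le1+\ell y$. At $\bot$ we have

$$
\frac{(1-z)^2}{1-\ell z}=1+\frac{\eta z+z^2}{1-\ell z}\le1+10\eta z\le1+\frac{160\delta^2}{\rho\gamma N}.
$$

The probabilities of the simulator's query choices cancel in likelihood ratios. Every transcript therefore satisfies

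$$
p_1^2\le\exp\Big(\frac{160K\delta^2}{\rho\gamma N}\Big)p_0p_\ell\le4p_0p_\ell.
$$

Lemma B.2 gives the theorem. ∎

### B.3 Proof of Corollary 6.2

For part 1, suppose the required anchors exist. Taking $K$ samples at each of them, and at the two auxiliary anchors, gives $\Psi_{h,i}=0$ and $\Gamma'_{h,i}\le K^{-1/2}$ for every factor used by $\pi$. Theorem 5.1 applies. If a required anchor is missing, then $\gamma>0$ because $\mathcal X$ is finite. Theorem 6.1 with $S\ge K$ gives a positive lower bound independent of $K$.

For part 2, the upper bound follows from Remark 5.2 and $\mathrm{SimErr}\le1$. For the lower bound, use $d-2$ unknown factors and $\varphi=(\mathbf 1_1+\mathbf 1_2)/2$. In each dataset and step, take $\lceil6n\rceil$ copies of each of $\varphi,\mathbf 1_2,\dots,\mathbf 1_d$.

The only nontrivial block of $\varphi\varphi^\top+\sum_{j\ge2}\mathbf 1_j\mathbf 1_j^\top$ has determinant $1/4$ and trace $3/2$. Its least eigenvalue is thus at least $1/6$, and both covariance matrices dominate $nI$. Apply Theorem 6.1 with $i=1$, $\gamma=1/2$ and $K=2\lceil6n\rceil$. ∎

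### B.4 Proof of Theorem 6.3

**Step 1: dual directions.** Write the $\ell_1$ norm in (1) as a maximum over $\|u\|_\infty\le1$, and exchange the minimum and maximum. This gives

$$
\begin{aligned}
\Gamma_i&=\max\Big\{u_i:\ \|u\|_\infty\le1,\ \sum_\tau\langle x_\tau,u\rangle^2\le1\Big\},\\
\psi_i&=\max\Big\{u_i:\ \|u\|_\infty\le1,\ \sum_\tau\langle x_\tau,u\rangle^2/\gamma_{\tau i}\le S\Big\}\qquad(\gamma_i>0).
\end{aligned}\tag{6}
$$

Let $g_h\le1$ be the $h$-th summand in the definition of $G$, attained at index $i$.

- If $\Psi_{h,i}\ge\Gamma_{h,i}$, take $T_h=[S-2]$ and $a_\tau=\gamma_{\tau i}>0$. Let $u^\star$ be the second maximizer in (6), scaled down so that $u_i^\star=\Psi_{h,i}\le\gamma_i$.
- Otherwise, take $T_h=\{\top\}$ and $a_\tau=1$. Let $u^\star$ be the first maximizer.

In both cases,

$$
\varphi_iu_i^\star=g_h,\qquad |\langle x_\tau,u^\star\rangle|\le2a_\tau,\qquad \sum_\tau\langle x_\tau,u^\star\rangle^2/a_\tau\le3N_h.\tag{7}
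$$

Steps with $g_h<G/(2H)$ contribute less than $G/2$ in total. Among the remaining steps, select a set whose values $g_h$ sum to a number in $[G/2,2]$.

Put $\iota=\log(eSH/(\rho G))\ge1$, $\lambda=\rho/(64\sqrt\iota)$ and $\ell=2$. Use $u=\lambda u^\star$ at selected steps and $u=0$ elsewhere. Then $\lambda G/4\le\sum_h\epsilon_h\le1/6$.

**Step 2: likelihoods.** Vary one label $\omega_{h,s}$ at a selected step. Let $q_\tau$ be the law of $y_\tau$ at label $1$. At labels $0$ and $2$, the laws are $q_\tau(1-z_\tau)$ and $q_\tau(1+z_\tau)$. Here $z_\tau$ vanishes outside $\{s,\bot\}$, and at these two states

$$
|z_\tau(y)|=\frac{\lambda|\langle x_\tau,u^\star\rangle|}{N_hq_\tau(y)},\qquad N_hq_\tau(y)\ge\frac{\rho a_\tau}8.
$$

Let $A=\sum_\tau z_\tau(y_\tau)^2$. By (7),

$$
z_\tau^2\le\frac{256\lambda^2}{\rho^2}=\frac1{16\iota},\qquad \mathbb E_{p_1}A\le\frac{48\lambda^2}\rho\le\frac1{16\iota}.
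$$

Independence and the bound $e^t\le1+2t$ on $[0,1]$ give $\mathbb E_{p_1}e^{16\iota A}\le e^2$. Also, $p_0p_2/p_1^2=\prod_\tau(1-z_\tau(y_\tau)^2)\ge1-A$. Therefore

$$
\Pr_{p_1}\big(p_1>2\sqrt{p_0p_2}\big)\le\Pr_{p_1}(A>3/4)\le e^{2-12\iota}\le\frac{e^{1-\iota}}{2048\sqrt\iota}=\frac{\lambda G}{32HS}\le\frac{\epsilon_h}{8N_h}.
$$

Lemma B.2 gives the lower bound $\lambda G/5760$. ∎

## Appendix C Proof of Theorem 7.1

**Step 1: attaining $W_1$.** At step $h$ and state $s$, take an optimizer of (3), and write $w(s')=\sum_{x\in\mathcal X}\lambda_x(s')x$ with $\lambda_x(s')\ge0$.

With probability $o(s')$, move to $(s',0)$. With probability $\lambda_x(s')\langle x,\mu_h^0(s')\rangle$, move to the first sample at step $h$ and feature $x$ whose base state is $s'$. If there is no such sample, move arbitrarily. The probability of this failure tends to zero as $K\to\infty$, uniformly over lifts.

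Let $\tilde\mu_i$ be the lifted factors at step $h$. Up to the failure probability, the transition law is

$$
p=\sum_iw_i\tilde\mu_i+o\otimes\delta_0.
$$

For $\phi_i>0$, put $\kappa_i=\min\{w_i/\phi_i,1\}\tilde\mu_i$. By (4), its total mass $|\kappa_i|$ is at least $1-\rho$. Since $p\ge\sum_i\phi_i\kappa_i$, there is a distribution $q$ such that

$$
p=\sum_i\phi_i\big(\kappa_i+(1-|\kappa_i|)q\big).
$$

Each bracket is within $\rho$ of $\tilde\mu_i$, because both dominate $\kappa_i$. So $p$ is admissible. The chain with these transitions has expected return $W_1(s_1)$. Letting $K\to\infty$ proves $J(\varepsilon)\le W_1(s_1)$ for every $\varepsilon>0$.

**Step 2: a random lift.** Fix an $\varepsilon$-admissible simulator and an integer $m\ge H(K|\mathcal X|)^2/\varepsilon$. For each $(h,i)$, draw a list of $m$ independent uniform tags. Let factor $i$ at step $h$ draw its base state from $\mu_{h,i}^0$ and, independently, a uniform position in its list.

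Almost surely, all listed tags are distinct. Give the state reached after step $h$ the *color* $i$ if its tag is in list $(h,i)$, and the color $0$ if its tag is in none of that step's lists. Let $L$ be the law of the output's base states and colors, averaged over the lift. It is a law on a finite set that does not depend on $K$, $m$ or $\varepsilon$.

For any law on this set, let $q(s',i)$ denote the conditional law of the next base state and color, given a history of positive probability ending at $s$ at step $h$. Write $\phi=\phi_h^\pi(s)$, and define two sets of laws.

- $\mathfrak F$ requires every such $q$ to satisfy $\sum_{s'}\min\{q(s',i),\phi_i\mu_{h,i}^0(s')\}\ge(1-\rho)\phi_i$ for all $i\in[d]$.
- $\mathfrak C$ requires every such $q$ to have the form $q(s',i)=w_i(s')\mu_{h,i}^0(s')$ for $i\in[d]$, with $w(s')\in\mathcal C$.

Each requirement puts $q$ in a polytope. Multiplying by the probability of the history gives linear constraints on the path law. Thus $\mathfrak F$ and $\mathfrak C$ are compact and convex.

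**Step 3: $L$ is close to both sets.** In a fixed lift, factor $i$ always has color $i$. The induced law $\mu$ of base state and color under any admissible perturbation of that factor therefore satisfies

$$
\sum_{s'}\min\{\mu(s',i),\mu_{h,i}^0(s')\}\ge1-\rho.
$$

An admissible transition dominates $\phi_i\mu$. By convexity, every $\mathbb P^\xi$ induces a law in $\mathfrak F$. Averaging over lifts shows that $L$ is within $\varepsilon$ of $\mathfrak F$.

Next, generate each data point by drawing its latent factor, its base state, and its list position. With probability at least $1-\varepsilon$, the positions are distinct within each step. This event is independent of the latent factors and base states. Condition on it.

The observed tags are now independent uniform variables that carry no information about the latent factors. Given the data and the simulator's randomness, the latent factors are independent. A sample with feature $x$ and base state $s'$ has color $i$ with probability

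$$
\frac{x_i\,\mu_{h,i}^0(s')}{\langle x,\mu_h^0(s')\rangle}.
$$

An output tag not observed at the corresponding step has color $0$ almost surely. So, given the data and the simulator's randomness, the colored path has a law in $\mathfrak C$. By convexity, $L$ is within $\varepsilon$ of $\mathfrak C$.

**Step 4: passing to the limit.** Let $\varepsilon\downarrow0$, and choose simulators whose largest expected return is at most $J(\varepsilon)+\varepsilon$. A subsequence of their laws $L$ converges to some $L^\star\in\mathfrak F\cap\mathfrak C$. Its expected return is at most $\lim_{\varepsilon\downarrow0}J(\varepsilon)$, a limit that exists by monotonicity.

Every conditional transition of $L^\star$ satisfies (4), with $o(s')=q(s',0)$. Backward induction in (3) shows that the expected return of $L^\star$ is at least $W_1(s_1)$. Together with Step 1, this proves the theorem. ∎
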